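# Finite-Time Convergence of Actor-Critic Multi-Objective Reinforcement Learning: A Short Proof via Lagged Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective actor-critic algorithm MOAC of Zhou et al. (2024) comes with a finite-time Pareto-stationarity bound that does not depend on the number of objectives. This paper gives a short, self-contained proof of that bound, with smaller constants and a wider range of step sizes. The proof has two ingredients: (a) progress in each round is measured with the weights of the previous round, which gives a pathwise inequality that telescopes directly; (b) the score function has mean zero, which reduces the sampling error to a martingale and a bounded function of the state, for average and discounted rewards alike. The published statement needs three qualifications, concerning the score bound, the conditioning of the critic error, and the discounted policy gradient. We show by example that it is false without any one of them.

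## 1 Introduction

**1) Background and Motivation:** In multi-objective reinforcement learning (MORL), one policy $\pi_\theta$ must serve $M$ possibly conflicting objectives $\mathbf J=(J^1,\dots,J^M)^\top$. MOAC estimates the $M$ policy gradients from a Markovian batch of size $B$ and finds their shortest convex combination. It then moves its weight vector $\lambda_t$ a fraction $\eta_t$ toward the weights of that combination.

The main result of Zhou et al. (2024, Theorem 5) states that, with actor step size $\alpha=1/(3L_J)$,

$$
\begin{aligned}
\mathbb E\|\nabla\mathbf J(\theta_{\hat T})\lambda^*_{\hat T}\|^2\le{}&\frac{18L_Jr_{\max}}{C_4T}\Big(1+2\sum_{t=1}^T\eta_t\Big)+\frac{12}{T}\sum_{t=1}^T\max_{i}\mathbb E\|w^i_t-w^{i,*}_t\|^2\\
&+\frac{C_5(1-\rho+4\kappa\rho)}{(1-\rho)B}+12\zeta_{\rm approx}.
\end{aligned}\tag{1}
$$

For average rewards, $C_4=1$ and $C_5=48(r_{\max}+R_w)^2$. For discounted rewards, $C_4=1-\|\gamma\|_\infty$ and $C_5=12(r_{\max}+2R_w)^2$. The other symbols are defined in Sections 3 and 4. The distinctive feature of (1) is that no coefficient depends on $M$.

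**2) Technical Challenges:** The original proof takes several pages. It derives an ascent inequality through two uses of Young's inequality, expands the covariance of the temporal-difference (TD) samples using a mixing lemma for state-action pairs, and sums by parts. It then makes a second pass for discounted rewards. Condensing that argument would not give a proof, for two reasons.

- a) The weights $\lambda_t$ depend on the gradient errors $Z_i$ that they multiply. The original argument uses $\mathbb E(\sum_i\lambda^i_tZ_i)^2\le\max_i\mathbb EZ_i^2$, which can fail by a factor of $M$ for dependent weights. Independence of $M$ rests on this step.
- b) At $\alpha=1/(3L_J)$, the original ascent inequality multiplies the gradient error by $5$. This factor is missing from (1).

**3) Main Contributions:** A change of potential function avoids both difficulties.

- We analyze round $t$ through $\lambda_{t-1}^\top\mathbf J$. These weights are fixed before the batch is drawn, so Jensen's inequality gives independence of $M$.
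- The proof consists of two short lemmas and a summation (Appendix B). It uses no lemma of Zhou et al. (2024) and no external convergence theorem. It allows every $\alpha\le1/L_J$, and it lowers the constants $18$ and $12$ to $6$ and $9$.
- We state how (1) must be read (Remark 1) and prove that each qualification is necessary (Appendix D). These examples play no part in the proof.

## 2 Related Work

Our argument draws on two lines of work.

**1) Stochastic Multi-Gradient Methods:** The minimum-norm direction is that of the multi-gradient descent algorithm (Désidéri, 2012). Zhou et al. (2022) proposed averaging its weights over time to reduce their correlation with the gradient noise.

The closest short analysis that we know is by Chen (2026). It treats $\eta_t\equiv1$ with unbiased, independently sampled gradients. It passes through the Frobenius norm of the whole error matrix, so its bound is linear in $M$. The first display in our proof of Lemma 2 is Chen's inequality (16), with a convex combination in place of a single objective.

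Huang and Chen (2026) use a fixed scalarization as a potential, and their bound also has a factor $M$. For a different algorithm, Chayti et al. (2026) remove $M$ from a noise term by applying Jensen's inequality to weights chosen before sampling. Our addition is inequality (10), which makes this possible for MOAC even though its step uses weights chosen after sampling. Inequality (11) is a standard form of the smoothness bound; see, e.g., Li et al. (2021).

**2) Actor-Critic Methods:** Splitting the actor's error into critic, sampling and approximation parts, and summing covariances along a Markovian batch, follows Xu et al. (2020) and Zhou et al. (2024). Baseline invariance (Williams, 1992) and the policy gradient calculation (Sutton et al., 1999) are classical. It is known that undiscounted state distributions give biased discounted gradients (Thomas, 2014; Nota and Thomas, 2020), and that restarts remove this bias (Konda and Tsitsiklis, 2003; Xu et al., 2020).

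In MORL, Wang et al. (2024) analyze other weight updates, and Hairi et al. (2025) extend MOAC with a weighted-Chebyshev scalarization. We know of no proof of (1) besides the original one.

## 3 The Multi-Objective Actor-Critic Framework

We recall the model in Section 3.1, the policy gradient in Section 3.2, and the algorithm in Section 3.3. Unmarked norms are Euclidean, and $\Lambda$ is the probability simplex on $[M]=\{1,\dots,M\}$.

### 3.1 Preliminaries of MORL

**1) System Model:** The state and action spaces are finite. The transition kernel is $P$, and the rewards are $r^i(s,a)$ for $i\in[M]$. A policy $\pi_\theta$, with $\theta\in\mathbb R^{d_1}$, induces a state transition matrix $P_\theta$.

**2) Problem Statement:** The average and discounted objectives are, respectively,

$$
J^i(\theta)=\lim_{n\to\infty}\frac1n\,\mathbb E\sum_{k=1}^n r^i_k,\qquad J^i(\theta)=\mathbb E\sum_{k\ge1}(\gamma^i)^kr^i_k .
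$$

In the second case, $\gamma^i\in(0,1)$ and the initial state has a fixed law $\xi$. In the first case we set $\gamma^i=1$. We write $V^i_\theta$ for the differential or discounted value function, so that $J^i=\gamma^i\xi^\top V^i_\theta$ for discounted rewards.

**3) Performance Metric:** Let $\nabla\mathbf J$ be the matrix with columns $\nabla J^i$. Pareto stationarity is measured by $\min_{\lambda\in\Lambda}\|\nabla\mathbf J(\theta)\lambda\|^2$. We write $\lambda^*_t$ for a minimizer at $\theta_t$.

### 3.2 Policy Gradient for MORL

**Assumption 1 (Decision process).** The policy is continuously differentiable in $\theta$. Each $P_\theta$ is irreducible and aperiodic, with stationary law $d_\theta$. All rewards lie in $[0,r_{\max}]$.

In both settings, it follows that $0\le J^i\le J_{\max}:=r_{\max}/C_4$. Let $\mathbb E_\theta$ denote expectation over $s\sim d_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$.

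**Assumption 2 (Function approximation).** The features satisfy $\|\phi(s)\|\le1$. For some $\lambda_A>0$ and all $i,\theta$, the matrix $A=\mathbb E_\theta[\phi(s)(\gamma^i\phi(s')-\phi(s))^\top]$ satisfies $A+A^\top\preceq-\lambda_AI$.

The TD fixed point $w^{i,*}_\theta$ solves $Aw+b=0$. Here $b=\mathbb E_\theta[(r^i-J^i)\phi(s)]$ for average rewards, and $b=\mathbb E_\theta[r^i\phi(s)]$ for discounted rewards. The approximation error is

$$
\zeta_{\rm approx}=\sup_{i,\theta}\mathbb E_\theta\big|V^i_\theta(s)-\phi(s)^\top w^{i,*}_\theta\big|^2 .
$$

The score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ has mean zero in every state:

$$
\sum_a\pi_\theta(a|s)\psi_\theta(s,a)=\nabla\sum_a\pi_\theta(a|s)=0.\tag{2}
$$

By (2), the advantage formula on which MOAC is based is equivalent to

$$
\nabla J^i(\theta)=\mathbb E_\theta\big[\psi_\theta(s,a)\big(r^i(s,a)+\gamma^iV^i_\theta(s')\big)\big].\tag{3}
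$$

**Lemma 1.** *Under Assumptions 1 and 2, $\|w^{i,*}_\theta\|\le R_w:=2r_{\max}/\lambda_A$. Moreover, (3) holds for average rewards.*

Zhou et al. (2024) use this $R_w$ for discounted rewards and twice this value for average rewards. The discounted case of (3) is addressed in Remark 1 and Corollary 5.

### 3.3 The MOAC Algorithm

The algorithm starts from $\theta_1$ and $\lambda_0\in\Lambda$. Each round $t=1,\dots,T$ has two steps.

**1) The Critic Step:** Mini-batch TD learning with step size $\beta$ returns estimates $w^i_t$ of $w^{i,*}_t:=w^{i,*}_{\theta_t}$. The critic enters (1) only through its error, and our proof applies to any critic.

**2) The Actor Step:** The agent follows $\pi_{\theta_t}$ for $B$ transitions $(s_l,a_l,s_{l+1})$ and computes

$$
g^i_t=\frac1B\sum_{l=1}^B\Big(r^i(s_l,a_l)-\mu^i_l+\big(\gamma^i\phi(s_{l+1})-\phi(s_l)\big)^\top w^i_t\Big)\psi_{\theta_t}(s_l,a_l).\tag{4}
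$$

For discounted rewards, $\mu^i_l=0$. For average rewards, $\mu^i_l\in[0,r_{\max}]$ is a running average of the rewards received before $a_l$ is drawn. This is the indexing in Appendix D of Zhou et al. (2024).

Given $\eta_t\in[0,1]$, the update is

$$
\begin{gathered}
\hat\lambda_t\in\arg\min_{\lambda\in\Lambda}\Big\|\sum_i\lambda^ig^i_t\Big\|,\qquad \lambda_t=(1-\eta_t)\lambda_{t-1}+\eta_t\hat\lambda_t,\\
g_t=\sum_i\lambda^i_tg^i_t,\qquad\theta_{t+1}=\theta_t+\alpha g_t .
\end{gathered}\tag{5}
$$

The output is $\theta_{\hat T}$, where $\hat T$ is uniform on $\{1,\dots,T\}$ and independent of the run.

## 4 Pareto-Stationary Convergence and Sample Complexity Analysis

Section 4.1 states two estimates for a single round, and Section 4.2 combines them. Proofs are in the Appendix.

**Assumption 3 (Regularity).** The score satisfies $\|\psi_\theta(s,a)\|\le C_\psi$, and every $\nabla J^i$ is $L_J$-Lipschitz.

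As in (1), $\kappa>0$ and $\rho\in(0,1)$ are mixing constants common to all policies. That is, $\frac12\|P^n_\theta(s,\cdot)-d_\theta\|_1\le\kappa\rho^n$ for all $s$, $\theta$ and $n\ge1$.

### 4.1 Theoretical Results for One Round

Define the lagged scalarization, its gradient, and the error in its gradient estimate:

$$
f_t=\lambda_{t-1}^\top\mathbf J,\qquad p_t=\nabla f_t(\theta_t),\qquad e_t=\sum_i\lambda^i_{t-1}\big(g^i_t-\nabla J^i(\theta_t)\big).
$$

**Lemma 2 (Progress).** *Under Assumptions 1 and 3, let $0<\alpha\le1/L_J$. For arbitrary vectors $g^i_t$, the update (5) satisfies*

$$
\|p_t\|^2\le\frac2\alpha\Big(f_{t+1}(\theta_{t+1})-f_t(\theta_t)+2\eta_tJ_{\max}\Big)+\|e_t\|^2.\tag{6}
$$

Let $\mathcal F_t$ be the history at the start of round $t$. Let $\mathcal H_{t,l}\supseteq\mathcal F_t$ be the history just before the actor draws $a_l$ in that round. Put

$$
\sigma^2=(r_{\max}+2R_w)^2\,\frac{1-\rho+\kappa\rho}{1-\rho}.
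$$

**Lemma 3 (Gradient error).** *Under Assumptions 1–3 and (3), for every $i\in[M]$,*

$$
\mathbb E\big[\|g^i_t-\nabla J^i(\theta_t)\|^2\,\big|\,\mathcal H_{t,1}\big]\le9C_\psi^2\Big(\|w^i_t-w^{i,*}_t\|^2+\frac{\sigma^2}B+\zeta_{\rm approx}\Big).\tag{7}
$$

### 4.2 Theoretical Results for the Full Algorithm

**Theorem 4.** *Let Assumptions 1–3 hold, and for discounted rewards let (3) hold. For every $0<\alpha\le1/L_J$ and all $\eta_1,\dots,\eta_T\in[0,1]$,*

$$
\mathbb E\|\nabla\mathbf J(\theta_{\hat T})\lambda^*_{\hat T}\|^2\le\frac{2r_{\max}}{\alpha C_4T}\Big(1+2\sum_{t=1}^T\eta_t\Big)+9C_\psi^2\Big(\frac1T\sum_{t=1}^T\mathcal E_t+\frac{\sigma^2}B+\zeta_{\rm approx}\Big),\tag{8}
$$

*where*

$$
\mathcal E_t=\mathbb E\sum_i\lambda^i_{t-1}\|w^i_t-w^{i,*}_t\|^2\ \le\ \mathbb E\max_i\mathbb E\big[\|w^i_t-w^{i,*}_t\|^2\,\big|\,\mathcal F_t\big].
$$

**Remark 1.** Take $\alpha=1/(3L_J)$ and $C_\psi=1$. The first term of (8) is one third of the first term of (1). Every other coefficient is also smaller, since $C_5\ge12(r_{\max}+2R_w)^2$ in both settings. Theorem 4 therefore gives (1) with the following qualifications, each of which can be seen in the original proof.

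- a) *The score is normalized.* The original proof bounds $\|\psi_\theta\|$ by $1$. In general, the last three terms need the factor $C_\psi^2$.
- b) *The critic error is conditional on the past.* The original proof arrives at $\max_i\mathbb E[\,\cdot\mid\mathcal F_t]$, which is also the quantity that a critic guarantee for a given policy controls. The outer expectation cannot be moved inside the maximum.
- c) *The sampling law satisfies (3).* Zhou et al. (2024, Lemma 1) assert this in both settings. For discounted rewards it is a genuine hypothesis.

Appendix D shows that (1) is false if any one of these is dropped.

The hypothesis in c) can be removed by the usual *restarted sampling*. For objective $i$, use the true successor $s'_l\sim P(\cdot|s_l,a_l)$ in place of $s_{l+1}$ in (4). Continue from $s_{l+1}=s'_l$ with probability $\gamma^i$, and otherwise draw $s_{l+1}\sim\xi$. Finally, multiply $g^i_t$ by $c_i=\gamma^i/(1-\gamma^i)$. This takes one batch for each distinct discount factor.

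**Corollary 5.** *For discounted rewards with restarted sampling, (8) holds under Assumptions 1–3 alone. Here $\kappa=1$, $\rho=\|\gamma\|_\infty$, the constant $C_\psi$ is replaced by $C_\psi\max_ic_i$, and $\zeta_{\rm approx}$ is measured under the stationary laws of the restarted chains.*

**Remark 2.** Suppose that the critic reaches conditional mean-square error $\epsilon$ for each objective using $n(\epsilon)$ samples. With $\eta_t=t^{-2}$ and $T,B=\Theta(1/\epsilon)$, Theorem 4 gives error $\mathcal O(\epsilon+\zeta_{\rm approx})$ from $T(B+n(\epsilon))$ samples. For $n(\epsilon)=\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$, this is the $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ complexity of Zhou et al. (2024, Corollary 6). They take that critic rate from Xu et al. (2020). It is a separate statement, which Theorem 4 does not use and which we do not reprove.

## 5 Conclusion and Future Work

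Measuring each round with the previous weights reduces the MOAC bound to one telescoping inequality and one single-objective error estimate. It also justifies the absence of $M$ from the bound. Our argument does not decide whether the term $T^{-1}\sum_t\eta_t$ can be removed for constant $\eta_t$ without introducing a dependence on $M$.

## References

- Chayti, E. M., Mirrokni, A., and Jaggi, M. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- Chen, L. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.
- Hairi, F., et al. Enabling Pareto-stationarity exploration in multi-objective reinforcement learning: A multi-objective weighted-Chebyshev actor-critic approach. arXiv:2507.21397, 2025.
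- Huang, C. and Chen, L. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
- Konda, V. R. and Tsitsiklis, J. N. On actor-critic algorithms. *SIAM Journal on Control and Optimization*, 42:1143–1166, 2003.
- Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.
- Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *AAMAS*, 2020.
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 1999.
- Thomas, P. S. Bias in natural actor-critic algorithms. In *ICML*, 2014.
- Wang, Y., Xiao, P., Ban, H., Ji, K., and Zou, S. Theoretical study of conflict-avoidant multi-objective reinforcement learning. arXiv:2405.16077, 2024.
- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
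- Xu, T., Wang, Z., and Liang, Y. Improving sample complexity bounds for (natural) actor-critic algorithms. In *NeurIPS*, 2020.
- Zhou, S., Zhang, W., Jiang, J., Zhong, W., Gu, J., and Zhu, W. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *NeurIPS*, 2022.
- Zhou, T., Hairi, F., Yang, H., Liu, J., Tong, T., Yang, F., Momma, M., and Gao, Y. Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning. In *ICML*, 2024. arXiv:2405.03082.

# Appendix

## A Proof of the Supporting Lemma

*Proof of Lemma 1.* Drop the index $i$. Since $\|b\|\le r_{\max}$, the fixed point $w$ satisfies

$$
\lambda_A\|w\|^2\le-2w^\top Aw=2w^\top b\le2r_{\max}\|w\|.
$$

Next, let $\bar r=J$ for average rewards and $\bar r=0$ for discounted rewards. The Bellman equation is

$$
V_\theta(s)+\bar r=\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)\big(r(s,a)+\gamma V_\theta(s')\big),
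$$

with $d_\theta^\top V_\theta=0$ in the average case. Both $d_\theta$ and $(V_\theta,\bar r)$ are unique solutions of linear systems with $C^1$ coefficients, so they are $C^1$ in $\theta$. Differentiating, and then averaging over any state law $d$, gives

$$
(d^\top-\gamma d^\top P_\theta)\nabla V_\theta+\nabla\bar r=\mathbb E_{s\sim d}\big[\psi_\theta(s,a)\big(r(s,a)+\gamma V_\theta(s')\big)\big].\tag{9}
$$

For $\gamma=1$ and $d=d_\theta$, this is (3). ∎

## B Proof of Theorem 4

### B.1 Proof of Lemma 2

Write $p,e,g,\eta$ for $p_t,e_t,g_t,\eta_t$. The point $u=p+e=\sum_i\lambda^i_{t-1}g^i_t$ lies in the convex hull of the $g^i_t$. Let $v$ be the point of least norm in that hull. Then $g=(1-\eta)u+\eta v$, and the optimality of $v$ gives $\langle v,u\rangle\ge\|v\|^2$. Hence

$$
\|v-p\|^2-\|p\|^2=\|v\|^2-2\langle v,u\rangle+2\langle v,e\rangle\le2\langle v,e\rangle-\|v\|^2\le\|e\|^2 .
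$$

Since $u-p=e$, convexity of the squared norm gives

$$
\|g-p\|^2\le\|e\|^2+\eta\|p\|^2.\tag{10}
$$

The gradient of $f_t$ is $(1/\alpha)$-Lipschitz, so for every vector $x$,

$$
\|p\|^2-\|x-p\|^2=2\langle p,x\rangle-\|x\|^2\le\frac2\alpha\big(f_t(\theta_t+\alpha x)-f_t(\theta_t)\big).\tag{11}
$$

Taking $x=p$ shows that $\|p\|^2\le2J_{\max}/\alpha$. Taking $x=g$ and using (10) then gives

$$
\|p\|^2\le\frac2\alpha\big(f_t(\theta_{t+1})-f_t(\theta_t)+\eta J_{\max}\big)+\|e\|^2 .
$$

Finally, $f_t-f_{t+1}=\eta(\lambda_{t-1}-\hat\lambda_t)^\top\mathbf J\le\eta J_{\max}$, which yields (6). ∎

### B.2 Proof of Lemma 3

Condition on $\mathcal H_{t,1}$, drop the indices $i$ and $t$, and put $G=C_\psi(r_{\max}+2R_w)$. Let $X_l$ be the $l$-th summand of (4) with $w^*$ in place of $w$, so that $\|X_l\|\le G$.

By (2), adding an $\mathcal H_l$-measurable number to the coefficient of $\psi$ does not change $\mathbb E[X_l|\mathcal H_l]$. Thus $\mathbb E[X_l|\mathcal H_l]=h(s_l)$, where

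$$
h(s)=\mathbb E_\theta\big[\psi(s,a)\big(r(s,a)-\tfrac12r_{\max}+\gamma\phi(s')^\top w^*\big)\,\big|\,s\big],\qquad\|h(s)\|\le G/2 .
$$

With $m=\mathbb E_\theta h(s)$, decompose

$$
g-\nabla J=\underbrace{g-\frac1B\sum_lX_l}_{z_1}+\underbrace{\frac1B\sum_l\big(X_l-h(s_l)\big)}_{z_2}+\underbrace{\frac1B\sum_l\big(h(s_l)-m\big)}_{z_3}+\underbrace{m-\nabla J}_{z_4}.
$$

1. By (4), $\|z_1\|\le2C_\psi\|w-w^*\|$.
2. The summands of $z_2$ are martingale differences with second moments at most $G^2$. Hence $\mathbb E\|z_2\|^2\le G^2/B$.
3. The vectors $Y_l=h(s_l)-m$ satisfy $\|Y_l\|\le G$, and mixing gives $\|\mathbb E[Y_l|\mathcal H_k]\|\le G\kappa\rho^{l-k}$ for $k<l$. Hence $\mathbb E\langle Y_k,Y_l\rangle\le G^2\kappa\rho^{l-k}$, and $\mathbb E\|z_3\|^2\le\frac{G^2}B\big(1+\frac{2\kappa\rho}{1-\rho}\big)$.
4. By (2) and (3), $z_4=\gamma\,\mathbb E_\theta[\psi(s,a)(\phi(s')^\top w^*-V(s'))]$. Since $s'\sim d_\theta$, Jensen's inequality gives $\|z_4\|^2\le C_\psi^2\zeta_{\rm approx}$.

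Cauchy–Schwarz with weights $4,2,2,1$ gives

$$
\|g-\nabla J\|^2\le9\big(\tfrac14\|z_1\|^2+\tfrac12\|z_2\|^2+\tfrac12\|z_3\|^2+\|z_4\|^2\big).
$$

Taking expectations and inserting the four bounds proves (7). ∎

### B.3 Final Result for Both Reward Settings

Since $\lambda_{t-1}\in\Lambda$, we have $\|\nabla\mathbf J(\theta_t)\lambda^*_t\|\le\|p_t\|$. Summing (6) and using $0\le f_t\le J_{\max}$ gives

$$
\sum_{t=1}^T\|\nabla\mathbf J(\theta_t)\lambda^*_t\|^2\le\frac{2J_{\max}}\alpha\Big(1+2\sum_{t=1}^T\eta_t\Big)+\sum_{t=1}^T\|e_t\|^2 .
$$

The weights $\lambda_{t-1}$ are $\mathcal F_t$-measurable, so Jensen's inequality and (7) give

$$
\mathbb E\|e_t\|^2\le\mathbb E\sum_i\lambda^i_{t-1}\,\mathbb E\big[\|g^i_t-\nabla J^i(\theta_t)\|^2\,\big|\,\mathcal H_{t,1}\big]\le9C_\psi^2\Big(\mathcal E_t+\frac{\sigma^2}B+\zeta_{\rm approx}\Big).
$$

Taking expectations in the first display and dividing by $T$ proves (8). The upper bound on $\mathcal E_t$ follows by conditioning on $\mathcal F_t$. ∎

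## C Proof of Corollary 5

Only Lemma 3 involves the sampler, and it concerns one objective at a time. Fix $i$ and drop the index.

Two copies of the restarted chain can be coupled to agree from their first restart. The chain therefore mixes with $\kappa=1$ and $\rho=\gamma$. Its stationary law satisfies

$$
d^\top=\gamma d^\top P_\theta+(1-\gamma)\xi^\top .
$$

For this $d$, the left side of (9) is $(1-\gamma)\xi^\top\nabla V_\theta=\nabla J/c$. So (3) holds with $d$ in place of $d_\theta$ and $J/c$ in place of $J$.

The proof of Lemma 3 now applies to the estimate before it is multiplied by $c$. The only change is in step 4, where $s'$ has law $d^\top P_\theta$. Since $\gamma^2d^\top P_\theta\le d^\top$ entrywise, the bound on $z_4$ still holds. Multiplying by $c$ gives (7) with $cC_\psi$ in place of $C_\psi$, and Section B.3 completes the proof. ∎

## D Necessity of the Qualifications in Remark 1

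Both examples have states $s\in\{\pm1\}$, one nonconstant feature and a scalar parameter, with $\theta_1=0$. They satisfy all the assumptions of Zhou et al. (2024), with $C_\psi=1$. Fix $0<\varepsilon\le1/2$. We first let $B\to\infty$ and $\beta\to0$, holding $T$ and the number of critic samples fixed. We then let $T\to\infty$.

### D.1 The Critic Term and the Score Bound

Use average rewards and $\phi(s)=s$. In either state, an action is a vector of independent signs $(a,b_1,\dots,b_M)$ with means $q(\theta),\nu_1(\theta),\dots,\nu_M(\theta)$. The next state is $a$, and

$$
r^i=5+a+2b_i(s-a)\in[0,10].
$$

Choose a smooth $q$ with bounded $q''$ such that $|q|\le\varepsilon$, $0<q'\le1/4$, and $q'(8i)=1/4$ for $i\in[M]$. Let $\nu_i(\theta)=\frac12\cos^2(\pi(\theta-8i)/8)$ for $|\theta-8i|\le4$, and let $\nu_i=0$ elsewhere. At most one $\nu_i'$ is nonzero at any point, so $|\psi|\le\frac12+\frac\pi8<1$.

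The chain mixes in one step, and $\mathbb E[r^i|s]=5+q+2\nu_i(s-q)$. Consequently,

$$
J^i=5+q,\qquad V^i(s)=2\nu_i(s-q),\qquad A=q^2-1,\qquad w^{i,*}=2\nu_i,\qquad\zeta_{\rm approx}\le\varepsilon^2 .
$$

Start the critics and running averages at zero. In the first limit, $w^i_t\to0$. Steps 1–3 of Section B.2, with $0$ in place of $w^*$, show that $g^i_t-u_i(\theta_t)\to0$ in probability, where

$$
u_i=\mathbb E_\theta[\psi\,r^i]=q'(1-2\nu_i).
$$

Take $\eta_1=1$ and $\eta_t=0$ for $t>1$, and break ties uniformly among minimizing vertices. The numbers $g^i_1$ are exchangeable, and all are positive with probability tending to one. In the limit, the weights therefore stay on one uniformly random objective $I$, and

$$
\theta_{t+1}=\theta_t+\alpha u_I(\theta_t).
$$

Choose $L_J$ so large that $\alpha\le1$ and each map $\theta\mapsto\theta+\alpha u_i(\theta)$ is nondecreasing. Then $\theta_t$ increases to $8I$, the first positive zero of $u_I$. At that point every gradient equals $1/4$, and $|w^{i,*}|^2=\mathbf 1\{i=I\}$.

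With unconditional expectations inside the maximum, (1) would now give

$$
\frac1{16}\le\frac{12}M+12\varepsilon^2 .
$$

This is false for $M=400$ and $\varepsilon=1/20$, so qualification b) is necessary.

Now replace $\pi_\theta$ by $\pi_{k\theta}$ and $L_J$ by $k^2L_J$. The limiting sequence of policies is unchanged. The left side of (1) tends to $k^2/16$, while the limit of the right side is at most $12+12\varepsilon^2$ under either reading of the critic term. Taking $k$ large shows that qualification a) is necessary.

### D.2 Discounted Rewards Without Restarts

Start at $s=1$, and let every later state be a uniform sign independent of the past. The action is a sign $a$ with mean $q(\theta)=\varepsilon\sin(\theta/(4\varepsilon))$. Give every objective the reward $1+sa$ and the discount factor $1/2$, and take $\phi(s)=(1+\varepsilon s)/2$. Then

$$
V(s)=2+sq,\qquad J=1+\frac q2,\qquad w^*=\frac{4(1+\varepsilon q)}{1+2\varepsilon^2},\qquad\zeta_{\rm approx}=\mathcal O(\varepsilon^2).
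$$

For every critic parameter, the stationary mean of (4) is $q'\,\mathbb E_\theta[s]=0$. On the other hand, $J'(0)=1/8$.

Start the critic at the fixed point for $\theta=0$. In the first limit, $\theta_t$ stays at zero and the critic error vanishes. Inequality (1) would then give $1/64\le\mathcal O(\varepsilon^2)$, which is false for small $\varepsilon$. Thus qualification c) is necessary.
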